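\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\QP}{\mathbb{Q}_{\geq 0}}
\newcommand{\RP}{\mathbb{R}_{\geq 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Fin}{\mathsf{F}}
\newcommand{\Glob}{\mathsf{G}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\blank}{\mathtt{B}}
\newcommand{\ph}[1]{\varphi_{\mathsf{#1}}}
\newcommand{\problem}[3]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent
\begin{tabular}{@{}lp{0.78\textwidth}@{}}
\textbf{INPUT:} & #2\\ \textbf{QUESTION:} & #3
\end{tabular}\par\medskip}

\title{A Short Undecidability Proof for MTL-Model Checking\\
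of One-Clock Parametric Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric timed automata may compare their clocks with unknown constants. By a
theorem of Quaas (2014), checking such automata against metric temporal logic
(MTL) over finite timed words is undecidable, already for deterministic automata
with one clock and one rational-valued parameter. The original proof encodes
channel machines with insertion errors and then eliminates the errors. We give a
short proof in which no errors arise, and whose only outside ingredient is the
undecidability of the halting problem. The automaton has a single location and
reads an arbitrary letter every $p$ time units, where $p$ is the parameter. The
proof applies whether the specification is required to hold for some value of $p$
or for all values of $p$.
\end{abstract}

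\section{Introduction}

Timed automata~\cite{AD94} are a standard model of real-time systems, and metric
temporal logic (MTL)~\cite{K90} is a standard language for their requirements.
Ouaknine and Worrell~\cite{OW07} showed that, in the pointwise semantics, one can
decide whether all finite timed words accepted by a timed automaton satisfy an
MTL formula.

To model systems whose timing constants have not been fixed yet, Alur, Henzinger
and Vardi~\cite{AHV93} allowed \emph{parameters} in clock constraints. Most
questions about the resulting parametric timed automata are undecidable; see
Andr\'e's survey~\cite{A19}. For automata with a single clock, emptiness is still
decidable~\cite{AHV93,M00}. Quaas's theorem~\cite{Q14} says that MTL-model
checking is not, even for deterministic automata with one clock and one
rational-valued parameter.

In this paper we prove that theorem from one observation. Let the automaton do
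nothing but read a letter every $p$ time units. If $p=1/n$, then ``one time unit
later'' means ``$n$ positions later''. A formula that does not depend on $n$ can
therefore compare consecutive configurations of a Turing machine with $n$ tape
cells. Our specification says that the head never reaches the last cell, and it
holds for some value of $p$ exactly if the machine uses a finite amount of tape.

\paragraph{\emph{Related work}}
The closest work is~\cite{Q14}, which contains the only earlier proof that we
know of. It adapts the MTL encoding of channel machines with insertion errors
from~\cite{OW06}. Loops with the constraint $x=p$ space the events of the first
and the last configuration evenly. An invariant on the fractional parts of the
timestamps then shows that nothing was inserted in between. We take the loop from
that proof, but use it throughout the word. This leaves no room for insertions,
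so we need neither faulty computations, nor the invariant, nor separate formulae
for the channel operations.

There is also a difference in what is proved. The problem defined in~\cite{Q14}
asks whether \emph{some} parameter valuation makes all accepted words satisfy the
formula. The reduction given there establishes undecidability of the question
whether \emph{every} valuation does (see Section~\ref{sec:discussion}). We treat
both questions.

The other ingredients are known as well. Checking a list of Turing machine
configurations by a three-letter rule and an exact time distance is the method of
Alur and Henzinger's EXPSPACE lower bounds for discrete-time
logics~\cite{AH93,AH94}, where the distance is a given constant. Alur, Etessami,
La Torre and Peled~\cite{AELP01} showed that linear temporal logic becomes
undecidable when an exact distance may be a parameter. In effect, our automaton
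supplies such a distance to a logic without parameters. It can also be seen as
sampling time at an unknown rate, which is a known source of undecidability for
timed automata~\cite{CHR02,AKY07}. Finally, letting a parameter limit the memory
of a machine goes back to~\cite{AHV93}, and reductions from boundedness problems
are common in this area~\cite{A19}. Our proof uses no theorem from these papers.

\section{Parametric Timed Automata}

The definitions in this section and the next are those of~\cite{Q14}. A
\emph{timed word} over a finite alphabet $\Sigma$ is a sequence
$(a_1,t_1)\dots(a_k,t_k)$ with $k\geq 1$, letters $a_i\in\Sigma$, and real
timestamps $0\leq t_1\leq\dots\leq t_k$.

A \emph{parametric timed automaton} $\A$ over $\Sigma$ has finite sets of clocks,
parameters, locations and edges. Some locations are marked as initial and some as
final. An edge $(l,a,\phi,\lambda,l')$ leads from location $l$ to location $l'$
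and carries a letter $a$, a clock constraint $\phi$ and a set $\lambda$ of
clocks. Here $\phi$ is a conjunction of comparisons $x\sim c$, in which $x$ is a
clock, $c$ is a natural number or a parameter, and
${\sim}\in\{<,\leq,=,\geq,>\}$. We call $\A$ \emph{deterministic} if it has one
initial location and no two distinct edges with the same source and letter have
jointly satisfiable constraints.

A \emph{parameter valuation} $\pi$ gives each parameter a value in $\QP$. A run
under $\pi$ on $(a_1,t_1)\dots(a_k,t_k)$ starts at time $0$ in an initial
location, with all clocks equal to $0$. Clocks advance at rate $1$. For
$i=1,\dots,k$, at time $t_i$ the run follows an edge $(l,a_i,\phi,\lambda,l')$
from its current location $l$ such that $\phi$ holds for $\pi$ and the current
clock values, and it resets the clocks in $\lambda$ to $0$. We write $L_\pi(\A)$
for the set of timed words that have such a run ending in a final location.

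\begin{example}\label{ex:automaton}
The following automaton $\A_\Sigma$ is the only one we need. It has one clock
$x$, one parameter $p$, and one location $l$, which is initial and final. Its
edges are the loops
\[
(l,\ a,\ x=p,\ \{x\},\ l)\qquad (a\in\Sigma).
\]
There is one edge per letter, so $\A_\Sigma$ is deterministic. For
$v=a_1\dots a_k\in\Sigma^+$ and $d\geq 0$, put
$v[d]=(a_1,d)(a_2,2d)\dots(a_k,kd)$. If $\pi(p)=d$, then
$L_\pi(\A_\Sigma)=\{v[d]\mid v\in\Sigma^+\}$.
\end{example}

\section{Metric Temporal Logic}

MTL formulae over $\Sigma$ are given by the grammar
\[
\varphi ::= a \mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\Un_I\varphi,
\]
where $a\in\Sigma$ and $I\subseteq\RP$ is an interval with endpoints in
$\N\cup\{\infty\}$. In particular, formulae contain no parameters. They are
evaluated at the positions $i\in\{1,\dots,k\}$ of a timed word
$w=(a_1,t_1)\dots(a_k,t_k)$. The formula $a$ holds at $i$ if $a_i=a$, and the
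Boolean connectives have their usual meaning. The formula $\varphi\Un_I\psi$
holds at $i$ if $\psi$ holds at some position $j>i$ with $t_j-t_i\in I$, and
$\varphi$ holds at all positions strictly between $i$ and $j$. We write
$w\models\varphi$ if $\varphi$ holds at position $1$.

As usual, let $\X\varphi=\false\Un_{[0,\infty)}\varphi$,
$\Fin_I\varphi=\true\Un_I\varphi$ and $\Glob_I\varphi=\neg\Fin_I\neg\varphi$. We
omit the interval $[0,\infty)$ and write ${=}1$ for $[1,1]$. Note that $\Fin$ and
$\Glob$ refer to strictly later positions only, and that $\Glob_{=1}\varphi$
holds vacuously if there is no position exactly one time unit later.

\problem{MTL-Model Checking Problem}
{An alphabet $\Sigma$, and a parametric timed automaton $\A$ and an MTL formula
$\varphi$ over $\Sigma$.}
{Does some parameter valuation $\pi$ have the property that $w\models\varphi$ for
all $w\in L_\pi(\A)$?}

\noindent The \emph{universal variant} asks whether every parameter valuation has
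this property.

\section{Main Result}

\begin{theorem}\label{thm:main}
For deterministic parametric timed automata with one location, one clock and one
rational-valued parameter, both the MTL-model checking problem and its universal
variant are undecidable.
\end{theorem}

We reduce the boundedness problem for Turing machines to the first problem, and
the halting problem to the complement of the second.

\subsection{Turing Machines}

We consider deterministic Turing machines $\M$ with tape cells $1,2,3,\dots$,
whose head never moves left from cell $1$. Let $Q$ be the set of states, $\Gamma$
the tape alphabet, $\blank\in\Gamma$ the blank, and $H=Q\times\Gamma$. The
transitions are given by a partial function
$\delta\colon H\to Q\times\Gamma\times\{\mathrm{L},\mathrm{R}\}$. The machine
starts in state $q_0$ on cell $1$ of the blank tape. It halts when the pair of
its state and the scanned symbol lies in the set $H_0\subseteq H$ on which
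$\delta$ is undefined. We regard a halting configuration as repeating forever.

It is undecidable whether such a machine halts~\cite{HU79}. Call $\M$
\emph{bounded} if it visits only finitely many cells or, equivalently, if there
is a cell that it never visits. Boundedness is undecidable too, since it would
allow us to decide halting: an unbounded machine does not halt, and a bounded one
can be simulated until it halts or repeats a configuration.

\subsection{Encoding Computations}

Fix $\M$ and let $\Sigma$ be the disjoint union $\Gamma\cup H\cup\{\#\}$. We
write a configuration as the sequence of its tape symbols, with the scanned
symbol $\gamma$ replaced by $(q,\gamma)$, where $q$ is the current state. The
initial configuration is $s\blank\blank\dots$, where $s=(q_0,\blank)$. In one
step, a letter $b$ with left neighbour $a$ and right neighbour $c$ becomes
\[
f(a,b,c)=
\begin{cases}
\gamma & \text{if } b\in H \text{ and } \delta(b)=(\cdot,\gamma,\cdot),\\
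(q,b) & \text{if } b\in\Gamma,\ a\in H \text{ and } \delta(a)=(q,\cdot,\mathrm{R}),\\
(q,b) & \text{if } b\in\Gamma,\ c\in H \text{ and } \delta(c)=(q,\cdot,\mathrm{L}),\\
b & \text{otherwise.}
\end{cases}
\]
Taking the first case that applies, we obtain a function
$f\colon\Sigma^3\to\Sigma$. For $n\geq 1$, define the infinite word
$U_n=u_1u_2\dots$ by
\begin{align}
u_1\dots u_{n+2}&=\#\,s\,\blank^{n-1}\,\#,\label{eq:init}\\
u_{i+n+2}&=f(u_i,u_{i+1},u_{i+2})\qquad(i\geq 1).\label{eq:step}
\end{align}
This is the usual computation table of $\M$ on $n$ cells, read row by row. For
instance, if $\delta(q_0,\blank)=(q,1,\mathrm{R})$ and
$\delta(q,\blank)=(r,0,\mathrm{R})$, then
\[
U_3=\#\ (q_0,\blank)\ \blank\ \blank\ \#\ 1\ (q,\blank)\ \blank\ \#\ 1\ 0\
(r,\blank)\ \#\ \dots
\]

\begin{lemma}\label{lem:table}
\textup{(a)} For every $n\geq 1$, some letter from $H$ is directly followed by
$\#$ in $U_n$ if, and only if, $\M$ visits cell $n$.
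\textup{(b)} Some $U_n$ contains a letter from $H_0$ if, and only if, $\M$ halts.
\end{lemma}

\begin{proof}
We have $f(a,b,c)=\#$ exactly if $b=\#$. Hence $U_n=\#C_0\#C_1\#\dots$ with rows
$C_t\in(\Gamma\cup H)^n$, and $C_{t+1}$ results from applying $f$ to the $n$
factors of length three of $\#C_t\#$. Call $C_t$ \emph{correct} if it consists of
the first $n$ letters of the configuration of $\M$ after $t$ steps.

The row $C_0$ is correct. If $C_t$ is correct and contains the head, then
$C_{t+1}$ is correct. Indeed, if $\M$ has halted, then $f$ changes nothing.
Otherwise $f$ rewrites the scanned cell, puts the new state on the target cell
unless that is cell $n+1$, and leaves the rest alone. So either $\M$ stays within
$n$ cells and all rows are correct, or the rows are correct up to and including
the first visit to cell $n+1$. In the second case the row of that visit has no
letter from $H$, and by the definition of $f$ no later row has one. Both claims
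follow, since the first visit to cell $n$ precedes any visit to cell $n+1$, and a
halting machine stays within $n$ cells for some $n$.
\end{proof}

\subsection{The Reduction}

We now transcribe \eqref{eq:init}, \eqref{eq:step} and the condition in
Lemma~\ref{lem:table}(a) into MTL:
\begin{align*}
\ph{init}&=\#\wedge\X\bigl(s\wedge\Glob_{(0,1)}\blank\wedge\Glob_{=1}\#\bigr),\\
\ph{step}&=\bigwedge_{a,b,c\in\Sigma}
  \bigl((a\wedge\X b\wedge\X\X c)\rightarrow\X\X\,\Glob_{=1}f(a,b,c)\bigr),\\
\ph{run}&=\ph{init}\wedge\ph{step}\wedge\Glob\,\ph{step},\\
\ph{last}&=\Fin\bigvee_{h\in H}(h\wedge\X\#).
\end{align*}

\begin{lemma}\label{lem:formula}
Let $d\geq 0$.
\begin{itemize}
\item[\textup{(a)}] If $d=1/n$ for an integer $n\geq 1$, then for all
$v\in\Sigma^+$ we have $v[d]\models\ph{run}$ if, and only if, $v$ is a prefix of
$U_n$ of length at least two.
\item[\textup{(b)}] If $d$ is not of this form, then
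$v[d]\models\ph{run}\wedge\ph{last}$ for some $v\in\Sigma^+$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In $v[1/n]$, position $j$ comes one time unit after position $i$ exactly if
$j=i+n$. So $\ph{init}$ says that $v$ has at least two letters and agrees with
\eqref{eq:init} at those of the positions $1,\dots,n+2$ that exist. Likewise,
$\ph{step}\wedge\Glob\,\ph{step}$ says that the letters of $v$ obey
\eqref{eq:step} whenever $i+n+2\leq|v|$. These two equations determine $U_n$
letter by letter.

(b) Choose $m\in\N$ with $md\geq 1$ if $d>0$, and $m=0$ if $d=0$. Let
$v=\#\,s\,\blank^m\,s\,\#$. No two positions of $v[d]$ are exactly one time unit
apart, so all subformulae $\Glob_{=1}\psi$ hold vacuously. In particular,
$\ph{step}$ holds everywhere. The time from position $2$ to either of the last
two positions is $0$ or greater than $1$, so $\ph{init}$ holds. The suffix $s\#$
witnesses $\ph{last}$.
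\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\M$, we compute the automaton $\A_\Sigma$ of Example~\ref{ex:automaton}
and the formula
\[
\varphi_\M=\neg(\ph{run}\wedge\ph{last}).
\]
If $\pi(p)=1/n$ for an integer $n\geq 1$, then by Lemmas~\ref{lem:formula}(a)
and~\ref{lem:table}(a), some word in $L_\pi(\A_\Sigma)$ violates $\varphi_\M$
exactly if $\M$ visits cell $n$. For every other value of $\pi(p)$, some word in
$L_\pi(\A_\Sigma)$ violates $\varphi_\M$ by Lemma~\ref{lem:formula}(b). The
values of $p$ for which all accepted words satisfy $\varphi_\M$ thus form the set
\[
\{\,1/n\mid n\geq 1\text{ and $\M$ never visits cell }n\,\}.
\]
This set is non-empty if, and only if, $\M$ is bounded. So the MTL-model checking
problem is undecidable.

For the universal variant we keep $\A_\Sigma$ and take
\[
\varphi'_\M=\neg\Bigl(\ph{run}\wedge\Fin_{=1}\true\wedge\Fin\bigvee_{h\in H_0}h\Bigr).
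\]
If $v[d]$ violates $\varphi'_\M$, then $\Fin_{=1}\true$ forces $d=1/n$ for an
integer $n\geq 1$, and by Lemma~\ref{lem:formula}(a) the word $U_n$ contains a
letter from $H_0$. Conversely, if $U_n$ contains such a letter, then $v[1/n]$
violates $\varphi'_\M$ for every sufficiently long prefix $v$ of $U_n$. By
Lemma~\ref{lem:table}(b), the universal variant has a negative answer if, and
only if, $\M$ halts.
\end{proof}

\section{Discussion}\label{sec:discussion}

The two problems in Theorem~\ref{thm:main} are not turned into each other by
negating the formula, because both quantify universally over words.
In~\cite{Q14}, a channel machine $\mathcal{C}$ is shown to reach its target state
exactly if, for some valuation, some word accepted by an automaton
$\A_{\mathcal{C}}$ violates a formula $\neg\varphi_{\mathcal{C}}$. This is a
reduction to the complement of the universal variant. For the question whether
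some valuation is good, the instance
$(\A_{\mathcal{C}},\neg\varphi_{\mathcal{C}})$ always has a positive answer: if
$p=0$, then every accepted word has two simultaneous events, which
$\varphi_{\mathcal{C}}$ forbids. A negative instance of that question needs a
counterexample for each valuation. This is why we use boundedness and
Lemma~\ref{lem:formula}(b).

Lemma~\ref{lem:formula} holds for all real $d\geq 0$, so the theorem remains
true, with the same proof, for a real-valued parameter. Like the original
argument, ours relies on the equality constraint $x=p$ and on arbitrarily small
positive values of $p$. It therefore does not address the two restrictions
mentioned at the end of~\cite{Q14}: integer-valued parameters, and automata in
which each parameter occurs only in lower bounds or only in upper bounds.

\end{document}
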